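\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Global optimality of isolated cuts in Max-Cut\\ with geometric edge weights on at least seven vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Give the $i$-th edge of $K_n$, in lexicographic order, the weight $r^{N-i}$, where $N=\binom n2$ and $r>1$. Mari\'c determined which of the \emph{isolated cuts} $C_k=\{1,\dots,k\}\mid\{k+1,\dots,n\}$ is heaviest, and conjectured that for $n\ge7$ this cut is optimal among all $2^{n-1}$ cuts. We prove the conjecture. We also show that for $n\ge 7$ the maximum cut is unique except at $\lfloor n/2\rfloor-1$ threshold values of $r$, at each of which there are exactly two.

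Our main result is more general. For $n\ge7$, every maximum cut is isolated whenever the weights have the form $w_{ij}=a_ib_j$ for $i<j$, where the factors are positive, $b$ is strictly decreasing and log-concave, and $a_ib_n\ge a_{i+1}b_{i+1}$. The proof needs no computer verification. For geometric weights and fixed $k$, we also show that the $k$-th threshold is $1+(\ln n-\ln\ln n+\ln k+o(1))/(kn)$ as $n\to\infty$.
\end{abstract}

\vspace{1em}
\noindent\textbf{Keywords:} Maximum cut, weighted complete graphs, geometric weights, log-concavity, thresholds, parametric optimization

\noindent\textbf{2020 Mathematics Subject Classification:} Primary 05C70; Secondary 90C27, 05C22

\section{Introduction}

Given a graph with edge weights, the Max-Cut problem asks for a bipartition of the vertices whose crossing edges have the largest total weight. The problem is NP-hard, so it is of interest to find families of weights for which the optimum can be written down.

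Mari\'c~\cite{maric} introduced the following family. List the $N=\binom n2$ edges of $K_n$ as
\[
(1,2),(1,3),\ldots,(1,n),(2,3),\ldots,(n-1,n),
\]
and give them the weights $r^{N-1},r^{N-2},\ldots,1$, where $r>1$. She compared the \emph{isolated cuts} $C_k=\{1,\dots,k\}\mid\{k+1,\dots,n\}$. For $n\ge6$ she found thresholds
\[
2>r_1(n)>r_2(n)>\cdots>r_{\lfloor n/2\rfloor-1}(n)>1
\]
such that $C_k$ is the heaviest of $C_1,\dots,C_{\lfloor n/2\rfloor}$ when $r_k(n)<r<r_{k-1}(n)$ \cite[Theorem~4.10]{maric}. She conjectured that for $n\ge7$ this cut is in fact a maximum cut \cite[Conjecture~5.1]{maric}, and gave counterexamples for $n=4,5,6$. The evidence was an enumeration of all cuts on a grid of values of $r$ for $n\le21$, and a test of one family of competitors for $n\le100$. To our knowledge the conjecture has remained open.

We prove the conjecture for all $n\ge7$, and for a much larger class of weights. Suppose that $w_{ij}=a_ib_j$ for $i<j$, where the factors are positive, $b$ is strictly decreasing and log-concave, and $a_ib_n\ge a_{i+1}b_{i+1}$. We call such weights \emph{admissible}; geometric weights are one example. Our main result, Theorem~\ref{thm:main}, states that for admissible weights and $n\ge7$, \emph{every} maximum cut is isolated. It also identifies all maximum cuts for the powers $w_{ij}^t$, $t>0$. As $t$ increases, the optimum passes through $C_{\lfloor n/2\rfloor},\dots,C_2,C_1$, and it is unique except at the transitions. This answers a second question of~\cite{maric}, namely whether the threshold structure occurs for other weights. For geometric weights we also find the asymptotics of $r_k(n)$ for fixed $k$.

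The proof compares an arbitrary cut with a fractional isolated cut, in which one vertex is split between the two sides. An exact identity expresses the comparison as a gain minus a rounding cost. The rounding cost is subadditive, so it can be charged to the individual misplaced vertices. If the cut were a non-isolated maximum cut, the gain would exceed these charges.

Matrices with entries $a_{\min(i,j)}b_{\max(i,j)}$ are the single-pair matrices of Gantmacher and Krein~\cite{gk}, and the decomposition into nested blocks that we use for them is standard. The corresponding binary quadratic functions are the half-products of Badics and Boros~\cite{bb}. The product form alone does not make Max-Cut easy, since the case $a_i=b_i$ is number partitioning. Optimal partitions into consecutive blocks are known in other settings. \c{C}ela, Deineko and Woeginger~\cite{cdw} obtain them for minimum cuts with prescribed part sizes and monotone anti-Monge weights, also by way of a continuous relaxation. They also occur as ground states of certain fully connected Ising models~\cite{rezaei,willsch}. Our proofs do not depend on these results.

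\medskip
\noindent\textbf{Outline.}
Section~\ref{sec:prelim} introduces admissible weights. Section~\ref{sec:thresholds} extends Mari\'c's thresholds to this class and states the scaling law. Section~\ref{sec:global} proves the main result and discusses its hypotheses. Section~\ref{sec:conclusion} lists some further questions. The scaling law is proved in Appendix~\ref{app:scaling}.

\section{Preliminaries}\label{sec:prelim}

Write $[k]=\{1,\dots,k\}$ and $[h,k]=\{h,\dots,k\}$. For a sequence $x$ and an index set $U$, put $x(U)=\sum_{i\in U}x_i$. For $S\subseteq[n]$, let $S^c=[n]\setminus S$ and let $W(S)$ be the total weight of the edges between $S$ and $S^c$. We represent a cut by its side containing vertex~$1$. The isolated cuts are then $C_k=[k]$ for $1\le k\le n-1$.

\begin{definition}[Admissible weights]\label{def:admissible}
Weights on $K_n$ are \emph{admissible} if $w_{ij}=a_ib_j$ for all $i<j$, where $a_1,\dots,a_{n-1}$ and $b_1,\dots,b_n$ are positive numbers satisfying
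\begin{enumerate}
\item[(A1)] $b_1>b_2>\cdots>b_n$, and $b_j^2\ge b_{j-1}b_{j+1}$ for $2\le j\le n-1$;
\item[(A2)] $a_ib_n\ge a_{i+1}b_{i+1}$ for $1\le i\le n-2$.
\end{enumerate}
\end{definition}

Given (A1), condition (A2) says that the array $(a_ib_j)_{i\le j}$, diagonal included, is nonincreasing in lexicographic order. Both conditions are preserved when $a$ or $b$ is multiplied by a positive constant, and when both are raised to the same power $t>0$.

\begin{example}\label{ex:geometric}
Exactly $\binom{n-i}2+(n-j)$ edges follow $(i,j)$ in lexicographic order. The geometric weights therefore have
\[
a_i=r^{\binom{n-i}{2}},\qquad b_j=r^{n-j}.
\]
They are admissible for every $r>1$, with equality in (A2). Other admissible weights are $w_{ij}=(n-i)!\,(n+1-j)$, and $w_{ij}=\alpha^i\beta^j$ with $0<\beta<1$ and $0<\alpha\le\beta^{n-2}$.
\end{example}

Throughout, $c_i=a_i/b_i$ for $1\le i\le n-1$.

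\begin{lemma}\label{lem:basic}
For admissible weights, $a$ is strictly decreasing, and
\begin{equation}\label{eq:c}
\frac{c_i}{c_{i+1}}\ge\frac{b_{i+2}}{b_n}\ge1\qquad(1\le i\le n-2).
\end{equation}
Moreover, for $1\le k\le n-2$,
\begin{equation}\label{eq:step}
W(C_k)-W(C_{k+1})=b_{k+1}\,a([k])-a_{k+1}\,b([k+2,n]).
\end{equation}
\end{lemma}

\begin{proof}
By (A2), $a_i/a_{i+1}\ge b_{i+1}/b_n>1$. Hence $c_i/c_{i+1}\ge b_{i+1}^2/(b_ib_n)\ge b_{i+2}/b_n$ by (A1). Equation~\eqref{eq:step} records the effect of moving vertex $k+1$ across the cut.
\end{proof}

\section{Threshold Characterization}\label{sec:thresholds}

\subsection{The Hierarchy for Admissible Weights}

We first compare the isolated cuts with one another. For geometric weights, with $t=\ln r$, this hierarchy is due to Mari\'c \cite[Theorems~4.7, 4.9 and 4.10]{maric}.

\begin{proposition}[Thresholds]\label{prop:thresholds}
Let $n\ge4$ and let $w$ be admissible. There are numbers
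\[
\infty=t_0>t_1>\cdots>t_{\lfloor n/2\rfloor-1}>t_{\lfloor n/2\rfloor}=0
\]
such that the following holds for the weights $w_{ij}^t$. If $1\le k\le\lfloor n/2\rfloor$ and $t_k<t<t_{k-1}$, then $C_k$ is the unique heaviest isolated cut. If $1\le k\le\lfloor n/2\rfloor-1$ and $t=t_k$, then the heaviest isolated cuts are exactly $C_k$ and $C_{k+1}$.
\end{proposition}

\begin{proof}
By~\eqref{eq:step}, for $1\le k\le n-2$ the difference between the weights of $C_k$ and $C_{k+1}$ has the sign of
\begin{equation}\label{eq:P}
P_k(t)=\sum_{i=1}^{k}\Bigl(\frac{a_i}{a_{k+1}}\Bigr)^t-\sum_{j=1}^{n-k-1}\Bigl(\frac{b_{k+1+j}}{b_{k+1}}\Bigr)^t .
\end{equation}
This function is strictly increasing in $t$, tends to infinity, and has $P_k(0)=2k-n+1$. So it has a unique positive root $t_k$ if $k\le\lfloor n/2\rfloor-1$, and otherwise it is positive for all $t>0$.

Fix $t>0$ and replace $k$ by $k+1$. The first sum gains a term and its other terms increase. The second sum loses a term, and by log-concavity its other terms do not increase. Thus $P_{k+1}(t)>P_k(t)$, and the roots are strictly decreasing in $k$. For $t_k<t<t_{k-1}$ we get $P_j(t)<0$ for $j<k$ and $P_j(t)>0$ for $j\ge k$. At $t=t_k$ the same holds, except that $P_k(t)=0$.
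\end{proof}

For geometric weights we take $w$ to be the weights with $r=e$ and put $r_k(n)=e^{t_k}$. For $1\le k\le\lfloor n/2\rfloor-1$ these are the thresholds of~\cite{maric}. At the two ends, $r_0(n)=\infty$ and $r_{\lfloor n/2\rfloor}(n)=1$.

\subsection{Scaling Law}

\begin{proposition}[Scaling law]\label{prop:scaling}
For fixed $k\ge1$ and $n\to\infty$,
\[
r_k(n)-1=\frac{\ln n-\ln\ln n+\ln k+o(1)}{kn}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:scaling}. The averaging heuristic of \cite[Appendix~A]{maric} predicts $2\ln(n/k)/((k+2)n)$. The ratio of this prediction to the true value tends to $2k/(k+2)$. So the heuristic has the right order for every fixed $k$, and the right leading constant only for $k=2$.

\section{Global Optimality}\label{sec:global}

\subsection{Comparison with a Fractional Isolated Cut}

Let the weights be admissible, and let $S$ be a non-isolated cut with $1\in S\ne[n]$. Then $b_1<b(S)\le b([n-1])$.

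\begin{definition}\label{def:pivot}
The \emph{pivot} of $S$ is the index $p\in[2,n-1]$ such that $b([p-1])<b(S)\le b([p])$.
\end{definition}

We rescale $a$ and $b$ so that
\[
a_p=b_p=c_p=1,
\]
and we put
\[
m=n-p,\qquad I=[p]\setminus S,\qquad J=S\setminus[p],\qquad L=S^c\setminus[p].
\]
Note that $I\subseteq[2,p]$. Both $I$ and $J$ are nonempty: $S\supsetneq[p]$ would give $b(S)>b([p])$, and $S\subsetneq[p]$ would give $b(S)\le b([p-1])$. Finally, put
\[
\lambda=b(S)-b([p-1])\in(0,1],\qquad \mu=1-\lambda=b(I)-b(J).
\]

\begin{lemma}[Comparison identity]\label{lem:identity}
We have
\begin{equation}\label{eq:identity}
\mu W(C_{p-1})+\lambda W(C_p)-W(S)=G-\lambda\mu,
\end{equation}
where
\begin{equation}\label{eq:G}
G=\sum_{h=2}^{p}(c_{h-1}-c_h)\,b(I\cap[h-1])\,\bigl(b(S^c)-b(S\cap[h,n])\bigr)
+\sum_{j\in J}\sum_{l\in L}b_jb_l\bigl(1-c_{\min(j,l)}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
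Set $c_n=c_{n-1}$, and for $x\in\mathbb R^n$ define
\[
F(x)=\sum_{i=1}^n\sum_{j=1}^n c_{\min(i,j)}\,b_ib_j\,x_i(1-x_j).
\]
Since $w_{ij}=c_ib_ib_j$ for $i<j$, the value of $F$ at the indicator vector of a set is the weight of its cut. Let $y=(1,\dots,1,\lambda,0,\dots,0)$, with $\lambda$ in position $p$. The terms of $F(y)$ with $i\ne j$ are affine in $\lambda$, and the terms with $i=j$ sum to $\lambda\mu$. Hence
\[
F(y)=\mu W(C_{p-1})+\lambda W(C_p)+\lambda\mu .
\]
It remains to show that $F(y)-W(S)=G$.

Put $B_h=b([h,n])$ and $\sigma_h=\sum_{i\ge h}b_ix_i$. From $c_{\min(i,j)}=c_1-\sum_{h=2}^{\min(i,j)}(c_{h-1}-c_h)$ we get
\[
F(x)=c_1\sigma_1(B_1-\sigma_1)-\sum_{h=2}^n(c_{h-1}-c_h)\,\sigma_h(B_h-\sigma_h).
\]
Let $s_h$ and $u_h$ be the values of $\sigma_h$ at the indicator vector of $S$ and at $y$, respectively. The choice of $\lambda$ gives $s_1=u_1$, so
\[
F(y)-W(S)=\sum_{h=2}^n(c_{h-1}-c_h)(s_h-u_h)(B_h-u_h-s_h).
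\]
For $h\le p$ we have $u_h=b(S)-b([h-1])$. Thus $s_h-u_h=b(I\cap[h-1])$ and $B_h-u_h=b(S^c)$, and these terms form the first sum in~\eqref{eq:G}. For $h>p$ we have $u_h=0$ and
\[
s_h(B_h-s_h)=b(J\cap[h,n])\,b(L\cap[h,n]).
\]
Summing over $h>p$, the product $b_jb_l$ with $j\in J$ and $l\in L$ receives the coefficient $c_p-c_{\min(j,l)}$. This gives the second sum.
\end{proof}

\subsection{Constraints on a Non-Isolated Maximum Cut}

In Lemmas~\ref{lem:balance}--\ref{lem:charging} we assume that $n\ge7$ and that the non-isolated cut $S$ is a maximum cut. The left side of~\eqref{eq:identity} is then nonpositive, so
\begin{equation}\label{eq:Gsmall}
G\le\lambda\mu.
\end{equation}
Put
\[
A=a([p-1]),\qquad Q=b([p+1,n]),\qquad R=b([2,p]),
\]
and define
\[
\eta=b(S^c)-R,\qquad \gamma=b(L).
\]
These two quantities control the two sums in $G$. Since $b(S)=b([p])-\mu$ and $S^c=I\cup L$,
\begin{equation}\label{eq:relations}
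b(S^c)=Q+\mu,\qquad b(S^c)-b(S\setminus\{1\})=\eta+\mu,\qquad \gamma=\eta+b([2,p]\setminus I).
\end{equation}

\begin{lemma}[Balance]\label{lem:balance}
We have $\eta\ge\max(A,Q)-R>0$ and $m\ge\max(p,4)$.
\end{lemma}

\begin{proof}
Moving vertex $1$ across the cut changes the weight by $-a_1(\eta+\mu)$, so $\eta+\mu\ge0$. By~\eqref{eq:relations},
\begin{equation}\label{eq:factor}
b(S^c)-b(S\cap[h,n])\ge\eta+\mu\qquad(h\ge2).
\end{equation}
As $c$ is nonincreasing, it follows that $G\ge0$. By~\eqref{eq:step}, $W(C_p)-W(C_{p-1})=Q-A$. So~\eqref{eq:identity} gives
\[
0\le W(S)-W(C_{p-1})=\lambda(Q-A+\mu)-G .
\]
Since $\lambda>0$, we obtain $b(S^c)=Q+\mu\ge A$. Also $b(S^c)\ge Q$, because $\mu\ge0$. For $i<p$ we have $a_i=c_ib_i\ge b_i>b_{i+1}$, so $A>R$. This proves the first claim.

Now $S^c\subseteq[2,n]$ and $b(S^c)>b([2,p])$, which forces $|S^c|\ge p$. Likewise $b(S)>b([p-1])$ forces $|S|\ge p$. Hence $n\ge2p$, so $m\ge p$ and $m\ge n/2>3$.
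\end{proof}

Next we compare the weights with a geometric sequence. Define $\varepsilon>0$ and $z>1$ by
\[
b_n=e^{-m\varepsilon}=1/z.
\]
The sequence $\ln b_j$ is concave, with values $0$ at $p$ and $-m\varepsilon$ at $n$. Therefore
\begin{equation}\label{eq:b}
b_{p+j}\ge e^{-j\varepsilon}\quad(1\le j\le m),\qquad 1\le b_{p-i}\le e^{i\varepsilon}\quad(0\le i\le p-1).
\end{equation}
Condition (A2) gives $a_{p-i}\ge z\,a_{p-i+1}b_{p-i+1}$, and log-concavity gives $b_{p-i+1}/b_{p-i}\ge b_{p+1}/b_p\ge e^{-\varepsilon}$. By induction on $i$,
\begin{equation}\label{eq:a}
a_{p-i}\ge z^i\,b_{p-i+1},\qquad\text{and hence}\qquad c_{p-i}\ge e^{(im-1)\varepsilon}\qquad(1\le i\le p-1).
\end{equation}

\begin{lemma}[Lower bounds for $\eta$]\label{lem:eta}
We have
\begin{equation}\label{eq:etaz}
\eta\ge\sum_{i=1}^{p-1}(z^i-1)\ge\binom p2(z-1).
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] if $p=2$, then $\eta>5/3$;
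\item[(b)] if $3\le p<m$, then $\eta\ge1$;
\item[(c)] if $p=m\ge5$, then $\eta>2/3$;
\item[(d)] if $p=m=4$, then $\eta>3/5$.
\end{enumerate}
In particular $\eta>3/5$ always, and $\eta>2/3$ whenever $m\ge5$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:balance}, $\eta\ge A-R=\sum_{i=1}^{p-1}(a_{p-i}-b_{p-i+1})$. Now~\eqref{eq:a}, together with $b_{p-i+1}\ge1$ and $z^i-1\ge i(z-1)$, gives~\eqref{eq:etaz}.

(a) Here $R=1$ and $m\ge5$. By~\eqref{eq:etaz}, $\eta+1\ge z$. By~\eqref{eq:b} and the inequality of arithmetic and geometric means,
\[
\eta+1\ge Q\ge m\,z^{-(m+1)/(2m)}\ge5z^{-3/5}.
\]
Hence $(\eta+1)^8\ge z^3\cdot5^5z^{-3}=5^5>(8/3)^8$.

(b)--(d) By~\eqref{eq:etaz}, $m\varepsilon\le z-1\le\eta/\binom p2$. So~\eqref{eq:b} gives
\[
Q\ge\sum_{j=1}^m(1-j\varepsilon)\ge m-\frac{m+1}{p(p-1)}\,\eta .
\]
For $1\le i\le p-1$ we have $m\ge i+1$, and convexity of the exponential gives
\[
e^{(i-1)\varepsilon}-1\le\frac{i-1}{im}(z^i-1)\le\frac{i-1}{i(i+1)}(z^i-1)\le\frac16(z^i-1).
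\]
The last step holds because $(i-2)(i-3)\ge0$ for every integer $i$. Summing over $i$ and using \eqref{eq:b} and~\eqref{eq:etaz}, we get $R\le p-1+\eta/6$. The inequality $\eta\ge Q-R$ now yields
\[
\eta\ge\frac{m-p+1}{\dfrac76+\dfrac{m+1}{p(p-1)}} .
\]
For fixed $p$ the right side increases with $m$. For $m=p+1$ and $p\ge3$ it is at least $2/(\frac76+\frac56)=1$. For $m=p\ge5$ it is at least $1/(\frac76+\frac3{10})=\frac{15}{22}>\frac23$. For $m=p=4$ it equals $\frac{12}{19}>\frac35$.
\end{proof}

We now charge the rounding cost $\lambda\mu$ to the vertices of $I\cup J$.

\begin{lemma}[Charging inequality]\label{lem:charging}
There are numbers $\omega_1,\dots,\omega_m\in(0,1)$ such that
\begin{equation}\label{eq:charging}
\sum_{\substack{i\ge1\\ p-i\in I}}\bigl((4i-1)\eta-i\bigr)\ \le\ \sum_{\substack{1\le j\le m\\ p+j\in J}}\omega_j\bigl(\max(m-2,j)-(m-2)\gamma\bigr).
\end{equation}
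Every summand on the left is at least $3\eta-1$, which exceeds $4/5$.
\end{lemma}

\begin{proof}
The last assertion follows from $\eta>3/5$.

\textbf{Step 1: Splitting the cost.}
Let $\varphi$ be the function of period $1$ with $\varphi(x)=x(1-x)$ for $0\le x\le 1$. It is even, and it is subadditive. Indeed, if $x,y\ge0$ and $x+y\le1$, then $\varphi(x)+\varphi(y)-\varphi(x+y)=2xy\ge0$. If $0\le x,y\le1$ and $x+y>1$, apply this to $1-x$ and $1-y$. Also $\varphi(x)\le x-1$ for $x\ge1$. Since $\mu=b(I)-b(J)$,
\[
\lambda\mu=\varphi(\mu)\le\sum_{v\in I}(b_v-1)+\sum_{v\in J}b_v(1-b_v).
\]

\textbf{Step 2: Splitting the gain.}
By~\eqref{eq:factor}, the first sum in~\eqref{eq:G} is at least
\[
\eta\sum_{v\in I}b_v\sum_{h=v+1}^p(c_{h-1}-c_h)=\eta\sum_{v\in I}b_v(c_v-1).
\]
Put $\theta=1-e^{-(m-2)\varepsilon}$. By \eqref{eq:c} and~\eqref{eq:b}, $c_{p+1}\le b_n/b_{p+2}\le1-\theta$. So the second sum in~\eqref{eq:G} is at least $\gamma\theta\,b(J)$. Combining these bounds with Step~1 and~\eqref{eq:Gsmall},
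\begin{equation}\label{eq:raw}
\sum_{v\in I}b_v\Bigl(\eta(c_v-1)-\bigl(1-b_v^{-1}\bigr)\Bigr)\le\sum_{v\in J}b_v\bigl(1-b_v-\gamma\theta\bigr).
\end{equation}

\textbf{Step 3: Estimating each term.}
On the left of~\eqref{eq:raw}, the term $v=p$, if present, is zero. For $v=p-i$ with $i\ge1$, \eqref{eq:a} and~\eqref{eq:b} give
\[
c_v-1\ge(im-1)\varepsilon\ge(4i-1)\varepsilon,\qquad 1-b_v^{-1}\le i\varepsilon .
\]
As $b_v\ge1$ and $(4i-1)\eta-i>0$, the term is at least $\varepsilon((4i-1)\eta-i)$.

On the right, let $v=p+j$. The function $x\mapsto1-e^{-x\varepsilon}$ is increasing and concave and vanishes at $0$. Hence
\[
1-b_v\le1-e^{-j\varepsilon}\le\theta\,\frac{\max(m-2,j)}{m-2}.
\]
Dividing~\eqref{eq:raw} by $\varepsilon$ gives~\eqref{eq:charging} with $\omega_j=b_{p+j}\,\theta/((m-2)\varepsilon)\in(0,1)$.
\end{proof}

\subsection{Optimality among All Cuts}

The bounds of Lemma~\ref{lem:eta} are strong enough to contradict the charging inequality.

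\begin{theorem}[Main result: Global optimality]\label{thm:main}
Let $n\ge7$ and let $w$ be admissible weights on $K_n$.
\begin{enumerate}
\item[(a)] Every maximum cut is isolated.
\item[(b)] Let $t_k$ be the thresholds of Proposition~\ref{prop:thresholds}, and consider the weights $w_{ij}^t$. If $1\le k\le\lfloor n/2\rfloor$ and $t_k<t<t_{k-1}$, then $C_k$ is the unique maximum cut. If $1\le k\le\lfloor n/2\rfloor-1$ and $t=t_k$, then the maximum cuts are exactly $C_k$ and $C_{k+1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) follows from (a) and Proposition~\ref{prop:thresholds}, because the weights $w_{ij}^t$ are admissible.

For (a), suppose that $S\ni1$ is a non-isolated maximum cut. The weights are positive, so $S\neq[n]$ and the preceding lemmas apply. Write $X$ and $Y$ for the left and right sides of~\eqref{eq:charging}, so that $0\le X\le Y$. Recall that $\emptyset\ne I\subseteq[2,p]$, that $J\ne\emptyset$, and that $\gamma=\eta+b([2,p]\setminus I)$. We have $m\ge\max(p,4)$ and $p+m\ge7$. In particular $p=2$ implies $m\ge5$, and $m=4$ implies $p\in\{3,4\}$. The following five cases are exhaustive.

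\textbf{Case 1: $m\ge5$, and either $p=2$ or $I\ne[2,p]$.}
If $p=2$, then $\gamma\ge\eta>5/3$. If $I\ne[2,p]$, then $\gamma\ge\eta+1>5/3$. Either way $(m-2)\gamma>m$. Every summand of $Y$ is therefore negative, so $Y<0$.

\textbf{Case 2: $m=4$ and $I=\{p\}$.}
If $p=3$, then $\eta\ge1$ and $\gamma=\eta+b_2>2$. If $p=4$, then $\gamma=\eta+b_2+b_3>2$. Again $(m-2)\gamma>m$ and $Y<0$.

\textbf{Case 3: $m=4$, $I\ne\{p\}$ and $I\ne[2,p]$.}
The sum $X$ is nonempty, so $X>4/5$. Also $\gamma\ge\eta+1>8/5$. Only the summand $j=4$ of $Y$ can be positive, and it is less than $4-16/5$. Thus $Y<4/5$.

\textbf{Case 4: $p\ge3$, $I=[2,p]$ and $|L|\ge2$.}
Here $\eta=\gamma\ge2b_n=2/z$, and $\eta\ge3(z-1)$ by~\eqref{eq:etaz}. Use the first bound if $z\le3/2$ and the second otherwise. This gives $\eta\ge4/3$. Since $p-1\in I$, we have $X\ge3\eta-1\ge3$. Since $\gamma>1$, only the summands $j=m-1$ and $j=m$ of $Y$ can be positive, and they are less than $1$ and $2$, respectively. Thus $Y<3$.

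\textbf{Case 5: $p\ge3$, $I=[2,p]$ and $|L|\le1$.}
Here $b(L)=\gamma=\eta>0$. So $|L|=1$, $|J|=m-1$ and $1/z\le\eta<1$. Lemma~\ref{lem:eta}(b) then forces $p=m\ge4$. Put $\kappa=\binom m2\ge6$. By~\eqref{eq:etaz},
\[
\eta\ge\kappa(z-1)\ge\kappa(1-1/z)\ge\kappa(1-\eta).
\]
Hence $1-\eta\le1/(\kappa+1)$, and in particular $\eta\ge6/7$. Both $p-1$ and $p-2$ lie in $I$, so
\[
X\ge(3\eta-1)+(7\eta-2)\ge\frac{39}7>5 .
\]
The $j$-th summand of $Y$ is at most $\max(0,j-m+2)+(m-2)(1-\eta)$, so
\[
Y\le3+\frac{(m-1)(m-2)}{\kappa+1}<5 .
\]

In every case $Y<X$, a contradiction.
\end{proof}

By Example~\ref{ex:geometric}, the theorem applies to geometric weights. This proves \cite[Conjecture~5.1]{maric}, with uniqueness added.

\begin{corollary}[Geometric weights]\label{cor:geometric}
Let $n\ge7$, and give the $i$-th edge of $K_n$ in lexicographic order the weight $r^{N-i}$. If $1\le k\le\lfloor n/2\rfloor$ and $r_k(n)<r<r_{k-1}(n)$, then $C_k$ is strictly heavier than each of the other $2^{n-1}-1$ cuts. If $1\le k\le\lfloor n/2\rfloor-1$ and $r=r_k(n)$, then the maximum cuts are exactly $C_k$ and $C_{k+1}$.
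\end{corollary}

\subsection{The Role of the Hypotheses}

\begin{remark}[Small $n$]
Lemma~\ref{lem:identity} explains the counterexamples found in \cite[Section~5]{maric}. Take geometric weights, put $q=1/r$, and let $S=[p-1]\cup\{n\}$ with $2\le p\le n-2$. This cut has pivot $p$ and $\lambda=q^m$. For $m=2$ we have $G=0$. For $m=3$ we have $c_{p+1}=c_{p+2}=q$, so
\[
\lambda\mu-G=q^3(1-q^3)-q^3(q+q^2)(1-q)=q^3(1-q)>0 .
\]
In both cases $S$ beats $C_{p-1}$ and $C_p$ when these two tie. A tie occurs at some $r>1$ exactly when $p\le m$, and the tied cuts are then the heaviest isolated cuts. The pairs $(p,m)=(2,2),(2,3),(3,3)$ give the exceptions for $n=4,5,6$.
\end{remark}

\begin{remark}[The conditions on the weights]
Condition (A2) cannot be omitted. Take $n=8$ and $a_i=b_i=9-i$, so that (A1) holds and $W(S)=b(S)(36-b(S))$. The maximum is attained exactly when $b(S)=18$. This holds for $S=\{1,2,7,8\}$ and for no isolated cut.

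Log-concavity cannot be omitted either. Take $n=7$, $b=(3,3,1,1,1,1,1)$ and $a=(3,1,1,1,1,1)$, so that (A2) holds with equality. The cut $\{1,7\}$ has weight $26$, while every isolated cut has weight at most $24$. The strict inequality survives a small perturbation that makes $b$ strictly decreasing and keeps equality in (A2).
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For $n\ge7$, the phase diagram that Mari\'c found among isolated cuts is the phase diagram of the full Max-Cut problem. The same structure holds for the powers of any admissible weights, with a unique optimum away from the thresholds.

We close with two questions. How far can (A2) be weakened when $n$ is large? A concrete test case is $w_{ij}=\alpha^i\beta^j$ with $\beta^{n-2}<\alpha<\beta<1$, which lies between the admissible range and number partitioning. Is there a similar description of optimal partitions into three or more parts?

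\appendix

\section{Scaling Law Derivation}\label{app:scaling}

\begin{proof}[Proof of Proposition~\ref{prop:scaling}]
Put $m=n-k-1$, $t=\ln r_k(n)$ and $d=km+\binom k2$. By~\eqref{eq:P} and Example~\ref{ex:geometric}, the threshold equation is
\begin{equation}\label{eq:threshold}
\sum_{i=1}^k e^{\left(im+\binom i2\right)t}=\sum_{j=1}^m e^{-jt}=\frac{1-e^{-mt}}{e^t-1}.
\end{equation}
The left side is at least $e^{mt}$ and the right side is at most $m$, so $t\le(\ln m)/m\to0$. Suppose that $mt$ stayed bounded along a subsequence. Then the left side would stay bounded, while the right side would be at least $me^{-mt}\to\infty$. Hence $mt\to\infty$.

It follows that the left side of~\eqref{eq:threshold} is $(1+o(1))e^{dt}$ and the right side is $(1+o(1))/t$. With $y=dt$, this says that $y+\ln y=\ln d+o(1)$. Thus $y\sim\ln d$, and then $y=\ln d-\ln\ln d+o(1)$. Finally, $d=kn+O(1)$ and $r_k(n)-1=t+O(t^2)=t+o(1/n)$, which gives the result.
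\end{proof}

\end{document}
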